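\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\eps}{\varepsilon}
\newcommand{\est}{\hat\theta_\lambda}
\newcommand{\tuned}{\hat\theta_{\hat\lambda}}

\title{\bf Exact Risk Rates and Minimal Penalties for Generalized Ridge
Estimation in Multinomial Logit Models: The Cost of Extreme Realizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge penalties are used in discrete choice models to suppress rare but very
large coefficient estimates. The usual approximations to mean squared error
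(MSE) omit these estimates, so they cannot show whether a penalty succeeds. We
study the actual risk in the multinomial logit model with $J$ categories and at
least two continuous regressors. At every sample size at least equal to the
number of parameters, the ridge risk has exact order
$\lambda^{-1/2}\log^{J-2}(1/\lambda)$ as the penalty $\lambda$ tends to zero.
For the lasso, $\lambda^{-1}$ replaces $\lambda^{-1/2}$. Both rates follow from
a sharp tail law for the condition number of multicategory separation. A second
result, uniform over small penalties, splits the risk into the classical
variance and the cost of extreme realizations. It gives the critical
exponential rate at which the penalty may vanish, and a single rare category
forces this rate to be slow. We then show that minimizing a plug-in Stein risk
estimate can give infinite risk at every large sample size, even after
separated samples are discarded. With a fixed weighting matrix, a floor above
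the critical penalty restores oracle performance in actual risk.
\end{abstract}

\section{Introduction}

When one alternative in a discrete choice model is seldom chosen, a few samples
produce enormous coefficient estimates. These samples can account for almost
all of the simulated MSE. Iwasawa (2025) documents this behavior in the
multinomial logit model. He proposes to control it with a generalized ridge
penalty, tuned by a plug-in version of Stein's unbiased risk estimate (SURE).

The available theory does not cover the samples that motivate the method. It
uses a stochastic expansion around the true parameter, and the oracle result
for the selector assumes that the maximum likelihood estimator (MLE) has
sixteen moments. A theory that includes the extreme samples must answer three
questions. First, how much do they contribute to the risk at a given penalty?
Second, how large must the penalty be to make that contribution negligible?
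Third, does a data-driven penalty provide this protection?

We answer these questions for the multinomial logit model with any number $J$
of categories. Theorem~\ref{thm:fixed} shows that, at a fixed sample size $N$,
the ridge risk satisfies
\[
R_N(\lambda)\asymp\lambda^{-1/2}\log^{J-2}(1/\lambda),\qquad\lambda\downarrow0 .
\]
The power of $\lambda$ comes from samples close to the boundary of separation.
The logarithms reflect an effect that is absent from binary models: narrow gaps
between different pairs of categories can multiply. The main work is to prove
that no configuration of the categories does more damage than this.

Theorem~\ref{thm:large} lets $N$ grow. Up to logarithms in $\lambda$ and
subexponential factors in $N$, extreme realizations add $\pi_*^N\lambda^{-1/2}$
to the classical variance. Here $\pi_*$ is the largest probability with which a
nonzero linear score ranks the observed category first. The critical ridge
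penalty is therefore $\pi_*^{2N}$ to exponential order.

Theorem~\ref{thm:sure} shows that the SURE selector need not supply enough
regularization. With four or more continuous regressors, the tuned estimator
has infinite risk even conditional on existence of the MLE. This holds for
every fixed weighting matrix and for both data-based weightings proposed by
Iwasawa (2025). Theorem~\ref{thm:floor} shows that a fixed weighting matrix and
a small floor on the penalty remove the problem.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:setup}
defines the model. Section~\ref{sec:risk} treats fixed penalties and
Section~\ref{sec:tuning} treats selected ones. Section~\ref{sec:guide} draws
practical consequences, and Section~\ref{sec:concl} concludes. Proofs are in
the Appendix.

\section{Related Literature}\label{sec:lit}

Ridge estimation of logit models is studied by le Cessie and van Houwelingen
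(1992) and Blagus and Goeman (2020). Iwasawa (2025) treats general likelihoods
through the expansions of Rilstone, Srivastava and Ullah (1996). It is well
known from simultaneous equations models that the moments of an expansion can
be finite when those of the estimator are not (Kinal, 1980). \v{S}inkovec et
al.\ (2021) give simulation evidence that tuned penalties are unstable in small
or sparse samples.

Albert and Anderson (1984) characterize existence of the MLE by the absence of
separation. Cand\`es and Sur (2020) find the phase transition in high
dimensions, and Sablica, Hornik and Rusch (2026) treat general categorical
responses. Finite-sample error bounds for binary logit are given by Bach
(2010), Chardon, Lerasle and Mourtada (2024), and Chen and Mazumdar (2026).
Those bounds hold on events of high probability, whereas our results concern
the squared error on the complementary events. Karaku\c{s} and Ey\"upo\u{g}lu
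(2026) determine posterior tail indices for a fixed separated binary sample. We
study sampling distributions, for which the distance to separation is random.

The closest mathematical work concerns condition numbers of linear
inequalities. We use the error bound of Hoffman (1952), with the constant in
the form discussed by Pe\~na, Vera and Zuluaga (2021). For systems with
independent random rows, conic condition numbers have tails of order $1/t$
(Cheung, Cucker and Hauser, 2005; Hauser and M\"uller, 2009; B\"urgisser,
Cucker and Lotz, 2010). The binary case of Proposition~\ref{prop:cond} is of
this type. In a multinomial design, one observation generates several rows,
each confined to a low-dimensional subspace. Those results then do not apply,
and the tail is different. The connection between vanishing penalties and
maximal margins is due to Rosset, Zhu and Hastie (2004). To our knowledge, the
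risk rates and critical penalties below are new even for $J=2$.

\section{Setup and Generalized Ridge Estimator}\label{sec:setup}

Let $Y_i\in\{1,\dots,J\}$ with $J\ge2$, and let $x_i=(1,\tilde x_i')'\in\R^d$.
The parameter is $\theta=(\theta_1',\dots,\theta_{J-1}')'\in\R^p$, where
$p=(J-1)d$ and $\theta_J=0$. The choice probabilities are
$\pi_{ij}(\theta)=\exp(\theta_j'x_i)/\sum_k\exp(\theta_k'x_i)$.

\begin{assumption}\label{as:1}
The observations $(Y_i,x_i)$, $i=1,\dots,N$, are i.i.d.\ with
$P(Y_i=j\mid x_i)=\pi_{ij}(\theta^0)$, and $d\ge3$. The vector $\tilde x_i$ has
a continuous, everywhere positive density bounded by $Ce^{-\|\tilde x\|/C}$ for
some $C$.
\end{assumption}

Assumption~\ref{as:1} is maintained throughout. It allows Gaussian regressors
with any nonsingular covariance matrix.

A \emph{comparison} is a pair $b=(i,j)$ with $j\ne Y_i$. Define $a_b\in\R^p$ by
$a_b'\theta=(\theta_{Y_i}-\theta_j)'x_i$. The average negative log-likelihood
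is
\[
\ell_N(\theta)=\frac1N\sum_{i=1}^N\log\Big(1+\sum_{j\ne Y_i}e^{-a_{ij}'\theta}\Big).
\]
Fix a target $\theta_H$, a norm $\|\cdot\|_*$ on $\R^p$, and a degree $q\ge1$.
For $\lambda>0$, put
\[
\est=\arg\min_{\theta\in\R^p}\{\ell_N(\theta)+\lambda\pen(\theta)\},
\qquad \pen(\theta)=\|\theta-\theta_H\|_*^q .
\]
The minimizer exists, and it is almost surely unique when $N\ge d$. Its risk is
the trace of its MSE matrix,
\[
R_N(\lambda)=E\|\est-\theta^0\|^2 .
\]

\begin{example}[Generalized ridge]
Take $q=2$ and $\|v\|_*^2=v'\Omega v$ with $\Omega$ positive definite. In the
notation of Iwasawa (2025), $\Omega=\Lambda'\Lambda$.
\end{example}

\begin{example}[Lasso]
The lasso and the group lasso, with all coefficients penalized, have $q=1$.
\end{example}

\noindent\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean, and $\mathcal I$
is the information matrix of one observation at $\theta^0$. We write
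$f\asymp g$ if $f/g$ is eventually bounded above and away from zero, and
$E[Z;A]$ for $E[Z1_A]$.

\section{Finite Sample Risk}\label{sec:risk}

\subsection{Distance to Separation}

Define
\[
\gamma_N=\max_{\|u\|=1}\min_b a_b'u,\qquad
\kappa_N=\min_B\ \operatorname{dist}\big(0,\operatorname{conv}\{a_b:b\in B\}\big),
\]
where $B$ ranges over the nonempty sets of comparisons whose vectors are
linearly independent. The sample is completely separated when $\gamma_N>0$, and
$\gamma_N$ is then its margin. The number $\kappa_N$ is positive for every
sample. Its reciprocal is the Hoffman condition number, which also controls
partially separated and overlapping samples.

\begin{prop}\label{prop:cond}
For every fixed $N\ge p$, as $\eps\downarrow0$,
\[
P(\kappa_N\le\eps)\asymp P(0<\gamma_N\le\eps)\asymp\eps\log^{J-2}(1/\eps).
\]
\end{prop}

For the lower bound, we arrange the categories in a staircase with gaps
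$\eps_2,\dots,\eps_J$ between successive categories. The margin is then at most
a constant times the product of the gaps. For the upper bound, we regard a
nonnegative combination of the $a_b$ that nearly vanishes as a nearly balanced
flow between categories. A maximum spanning tree of this flow has at most $J-2$
free scales. A Jacobian calculation shows that each dyadic choice of these
scales has probability $O(\eps)$.

\subsection{MSE of the Estimator}

\begin{theorem}\label{thm:fixed}
Fix $N\ge p$. As $\lambda\downarrow0$,
\[
R_N(\lambda)\asymp\lambda^{-1/q}\log^{J-2}(1/\lambda).
\]
Moreover, there are constants $0<c<C$ such that
$\|\est\|\le C\lambda^{-1/q}$ in every sample for $\lambda\le1/2$, and
\[
P\big(\|\est\|>c\lambda^{-1/q}\big)\asymp\lambda^{1/q}\log^{J-2}(1/\lambda).
\]
\end{theorem}

Thus a set of samples of vanishing probability carries a fixed share of the
risk. On this set the estimate is as large as the penalty permits. The rate
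does not depend on the true parameter, the target, the weighting matrix, or the
number of regressors.

\begin{remark}
Separation alone does not explain the rate. On any one sample,
$\|\est\|=O(\log(1/\lambda))$ by Lemma~\ref{lem:det}. The power of $\lambda$
appears only after averaging over samples in which $\kappa_N$ is small.
\end{remark}

To describe the dependence on $N$, define
\[
\pi_*=\max_{\theta\ne0}P\big(\theta_{Y_1}'x_1\ge\theta_j'x_1\text{ for all }j\big).
\]
The probability is upper semicontinuous on the unit sphere, so the maximum is
attained. All choice probabilities are positive, so $\pi_*<1$. Lowering the
intercept of one category while giving the others equal scores shows that
\begin{equation}\label{eq:rare}
\pi_*\ge1-\min_jP(Y_1=j).
\end{equation}

\begin{theorem}\label{thm:large}
Let $\bar\lambda_N=o(N^{-1/2})$ and $0<\epsilon<\pi_*$. For all sufficiently
large $N$, simultaneously for all $0<\lambda\le\bar\lambda_N$,
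\begin{align*}
R_N(\lambda)&\ge(1-\epsilon)\frac{\tr(\mathcal I^{-1})}{N}
 +(\pi_*-\epsilon)^N\lambda^{-1/q},\\
R_N(\lambda)&\le(1+\epsilon)\frac{\tr(\mathcal I^{-1})}{N}
 +(\pi_*+\epsilon)^N\lambda^{-1/q}\log^{J-2}(1/\lambda).
\end{align*}
In particular, put $\rho_*=q\log(1/\pi_*)$. If $0<\rho<\rho_*$, then
$NR_N(e^{-\rho N})\to\tr(\mathcal I^{-1})$. If $\rho>\rho_*$, then
$R_N(e^{-\rho N})\to\infty$.
\end{theorem}

The first term is the one produced by a stochastic expansion. The second is
smaller than every power of $1/N$ whenever $\lambda$ is polynomial in $1/N$, so
no expansion in such powers detects it. It nevertheless determines how small
the penalty may be.

\section{Data-Driven Choice of Penalty Parameters}\label{sec:tuning}

A selector $\hat\lambda$ is a measurable function of the data. Iwasawa (2025)
evaluates it by $R_N(\lambda)$ at $\lambda=\hat\lambda$. We use the risk of the
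reported estimate, $E\|\tuned-\theta^0\|^2$. This quantity accounts for the
possibility that the selector chooses a weak penalty in exactly the samples
that need a strong one.

\subsection{The MSE-based Selector}

Let $\mathcal E$ be the event that the MLE $\hat\theta$ exists and is unique.
Consider $\pen(\theta)=\theta'\Omega\theta$, and let $\lambda=0$ correspond to
the MLE. On $\mathcal E$, put
\[
\hat{\mathcal I}=\nabla^2\ell_N(\hat\theta),\qquad
\hat V=(N\hat{\mathcal I})^{-1},\qquad
\hat A_\lambda=(\hat{\mathcal I}+2\lambda\Omega)^{-1}\hat{\mathcal I}.
\]
The criterion of Iwasawa (2025), adapted from Stein (1981), is
\[
\hat R(\lambda)=\|\hat\theta-\hat A_\lambda\hat\theta\|^2
 +2\tr(\hat V\hat A_\lambda)-\tr(\hat V).
\]
We allow three weighting matrices: (i) any fixed positive definite $\Omega$;
(ii) the covariate-based matrix $I_{J-1}\otimes N^{-1}\sum_ix_ix_i'$; and (iii)
the Hessian-based matrix $\hat{\mathcal I}$.

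\begin{theorem}\label{thm:sure}
Let $d\ge5$ and $N\ge Jd+2$. Let $\hat\lambda$ minimize $\hat R$ over
$[0,\lambda_{\max}]$, where $\lambda_{\max}$ is any finite nonnegative
statistic. Under each of the weightings (i)--(iii),
\[
\liminf_{t\to\infty}t^2P\big(\mathcal E,\ \|\tuned\|>t\big)>0,
\quad\text{and hence}\quad
E\big(\|\tuned-\theta^0\|^2\mid\mathcal E\big)=\infty .
\]
Under weighting (iii), the same holds for every selector bounded by a constant,
including every fixed positive penalty.
\end{theorem}

In the samples constructed in the proof, one coefficient and its standard error
are both of order $t$, and the coefficient is the larger of the two. The
criterion interprets the coefficient as signal and removes only a fraction of
it. The case $\lambda_{\max}=0$ shows that the moment assumption behind the
earlier oracle result fails in this model when the parameter space is
unrestricted.

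\subsection{Risk Consistency with a Floor}

We return to the fixed penalty functions of Section~\ref{sec:setup}.

\begin{theorem}\label{thm:floor}
Let $\bar\lambda_N=o(N^{-1/2})$ and $0<\rho<\rho_*$. Every selector with
$e^{-\rho N}\le\hat\lambda\le\bar\lambda_N$ satisfies
\[
\frac{E\|\tuned-\theta^0\|^2}{\inf_{0<\lambda\le\bar\lambda_N}R_N(\lambda)}\to1,
\]
and $E[\|\tuned-\theta^0\|^2;\|\tuned-\theta^0\|>1]$ is exponentially small in
$N$. Conversely, if $0<\hat\lambda\le e^{-\rho N}$ for some $\rho>\rho_*$, then
$E\|\tuned-\theta^0\|^2\to\infty$.
\end{theorem}

The expectations include separated samples. No moment condition on the MLE and
no bound on the parameter space are needed. Since every selector in this range
is optimal to first order, the theorem does not rank such selectors.

\section{Practical Guidance}\label{sec:guide}

\subsection{The Search Range of the Penalty Parameter}

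The search range needs a positive lower endpoint. With a fixed weighting
matrix, one may minimize $\hat R$ over $[N^{-2},CN^{-1}]$ and use the upper
endpoint when the MLE does not exist. Theorem~\ref{thm:floor} covers this rule,
which requires no knowledge of $\pi_*$. A positive grid imposes a floor
implicitly. Its smallest point is therefore part of the estimator and should be
reported.

Rare categories raise the critical penalty. If the rarest category has expected
count $m$, then \eqref{eq:rare} gives $e^{-\rho_*N}\ge(1-m/N)^{qN}$, which is
about $e^{-qm}$ to exponential order when $m/N$ is small. The lasso needs a
larger floor than ridge, since its critical penalty is the square root of the
ridge value.

\subsection{The Choice of the Weighting Matrix}

The Hessian-based penalty weakens in the same direction as the likelihood. By
Theorem~\ref{thm:sure}, no bounded value of $\lambda$ compensates for this. A
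matrix fixed in advance does not have this defect.

\section{Conclusion}\label{sec:concl}

We have determined the order of the actual risk of penalized multinomial logit
estimators at small penalties, and the critical rate at which the penalty may
vanish. A plug-in risk criterion does not by itself control extreme
realizations, but a fixed weighting matrix with a small floor does.

The large-sample results hold the dimension and the distribution fixed. They do
not cover category probabilities that vanish with $N$, and discrete regressors
are excluded throughout. Theorem~\ref{thm:sure} gives only a lower bound on the
tail of the tuned estimator; we do not determine its exact tail.

\appendix

\section{Deterministic Bounds}

The positive constants $c$ and $C$ may change from line to line. They do not
depend on $N$, except in statements where $N$ is fixed. The first lemma is
Hoffman's bound.

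\begin{lemma}\label{lem:hoff}
Let $M\ge0$. If the system $a_b'z\ge m_b$ is feasible and $m_b\le M$ for every
comparison $b$, then it has a solution with $\|z\|\le M/\kappa_N$.
\end{lemma}

\begin{proof}
The solution of least norm is a nonnegative combination
$z=\sum_{b\in B}\mu_ba_b$ of binding constraints. By Carath\'eodory's theorem
for cones, these $a_b$ may be taken linearly independent. Then
$\|z\|^2=\sum\mu_bm_b\le M\sum\mu_b\le M\|z\|/\kappa_N$.
\end{proof}

\begin{lemma}\label{lem:det}
There are constants $C$ and $t_0$ such that the following hold for every sample
and every $0<\lambda\le1/2$.
\begin{enumerate}
\item[(a)] $\ell_N(\est)\le C$ and $\|\est\|\le C\lambda^{-1/q}$. Also,
$a_b'\est\ge-CN$ for all $b$.
\item[(b)] If $\|\est\|>t\ge t_0$, then
$\kappa_N\le\eps_\lambda(t):=C\{1+\log_+(\lambda^{-1}t^{-q})\}/t$.
\item[(c)] For every $u\in\R^p$,
\[
\frac1N\sum_i\sum_{j\ne Y_i}\pi_{ij}(\est)\,a_{ij}'u
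\le C\lambda(1+\|\est\|)^{q-1}\|u\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), compare the objective at $\est$ with its value at zero, and use
$N\ell_N(\theta)\ge-a_b'\theta$.

For (b), put $s=\|\est\|$. Choose $c_1$ small and $t_0$ large so that
$\pen(\est)-\pen(z)\ge cs^q$ whenever $s\ge t_0$ and $\|z\|\le c_1s$. Let
$M=c_1s\kappa_N$. Lemma~\ref{lem:hoff} gives such a $z$ with
$a_b'z\ge\min(a_b'\est,M)$ for all $b$. Hence
$\ell_N(z)\le\ell_N(\est)+Je^{-M}$, and optimality of $\est$ gives
$c\lambda s^q\le Je^{-M}$. Thus $\kappa_N\le\eps_\lambda(s)$. The function
$\eps_\lambda$ is decreasing, which proves (b).

The left side of (c) is $-\nabla\ell_N(\est)'u$. By the first-order condition,
$-\nabla\ell_N(\est)/\lambda$ is a subgradient of $\pen$ at $\est$. Its norm is
at most $C(1+\|\est\|)^{q-1}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:cond}}

Write $\omega(\eps)=\eps\log^{J-2}(2+1/\eps)$ and $D=d-1$.

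\begin{lemma}\label{lem:key}
For a sample of $p$ observations, $P(\kappa_p\le\eps)\le C\omega(\eps)$ for all
$\eps>0$.
\end{lemma}

\begin{proof}
We may assume that $\eps$ is small. Fix one of the finitely many outcome
vectors. The joint density of this outcome and the array $X$ of nonconstant
regressors is at most $Ce^{-\|X\|/C}$. Put $R=1+\|X\|$.

\emph{Step 1: reduction to $O(\log^{J-2}(1/\eps))$ patterns.}
For weights $\nu_b\ge0$ on a set of comparisons, define the residual of
category $k$ by
\[
r_k(\nu,X)=\sum_{b=(i,j)}\nu_b\big(1\{Y_i=k\}-1\{j=k\}\big)x_i .
\]
Write $r_k^0$ for its intercept component and $r_k^1\in\R^D$ for the rest. The
vectors $r_1,\dots,r_{J-1}$ are the blocks of $\sum\nu_ba_b$, and
$\sum_kr_k=0$. If $\kappa_p\le\eps$, there are therefore at most $p$ linearly
independent comparisons, with weights, such that $\max\nu_b=1$ and
$\|r_k\|\le C\eps$ for all $k$.

Let $Q$ be a large constant, to be fixed in Step 2. One of the $p+1$ intervals
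$(Q^l\eps,Q^{l+1}\eps]$, $0\le l\le p$, contains no weight. Call it
$(\eps',Q\eps']$, and delete the comparisons of weight at most $\eps'$. Regard
each remaining comparison $(i,j)$ as an edge between the categories $Y_i$ and
$j$. Keep only a connected component that contains an edge of weight one, and
relabel its vertices $0,\dots,K$, where $1\le K\le J-1$. For these vertices,
\begin{equation}\label{eq:res}
|r_k^0|\le C_0\eps',\qquad\|r_k^1\|_\infty\le C_0R\eps',
\end{equation}
where $C_0$ does not depend on $Q$.

Let $b_1,\dots,b_K$ be the edges of a maximum-weight spanning tree, in
decreasing order of weight. Round $\nu_{b_l}$ up to a power of two, $\tau_l$.
Then $1=\tau_1\ge\dots\ge\tau_K\ge Q\eps'$. Define the \emph{level} $l(b)$ of
an edge as the least $l$ for which $b_1,\dots,b_l$ connect its endpoints.
Maximality of the tree gives
\begin{equation}\label{eq:box}
0\le\nu_b\le\tau_{l(b)},\qquad\nu_{b_l}\ge\tau_l/2 .
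\end{equation}
Each $a_b$ is the Kronecker product of the incidence vector of its edge with a
vector in $\R^d$. The vectors of level at most $l$ thus lie in a space of
dimension $dl$. By linear independence,
\begin{equation}\label{eq:count}
\#\{b:l(b)\le l\}\le dl,\qquad l=1,\dots,K .
\end{equation}

A \emph{pattern} consists of $\eps'$, the retained edges, the ordered tree, and
the numbers $\tau_l$, subject to \eqref{eq:count}. Since $\tau_1=1$, there are
$O(\log^{J-2}(1/\eps))$ patterns. Fix one. Let $\mathcal X$ be the set of
arrays $X$ for which some $\nu$ satisfies \eqref{eq:box} and, for
$k=1,\dots,K$, \eqref{eq:res}. It suffices to show that $\mathcal X$ has
probability $O(\eps')$, uniformly over patterns.

\emph{Step 2: translating the categories.}
Fix $X$. For $h=(h_1,\dots,h_K)\in[0,1]^{KD}$, form $X(h)$ by adding $h_k$ to
$\tilde x_i$ whenever $Y_i=k$. The intercept residuals do not change. Stacking
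the others over $k=1,\dots,K$ gives
\[
r^1(\nu,X(h))=r^1(\nu,X)+(L(\nu)\otimes I_D)h,
\]
where $L(\nu)$ is a $K\times K$ matrix. With the convention $v_0=0$, it
satisfies
\[
v'L(\nu)v=\sum_{b=(i,j)}\nu_b(v_{Y_i}-v_j)v_{Y_i}
=\frac12\sum_{b=(i,j)}\nu_b(v_{Y_i}-v_j)^2+\frac12\sum_{k=1}^Kr_k^0v_k^2 .
\]
Let $\Delta_lv$ be the difference of $v$ along $b_l$. We have
$\|v\|^2\le K^2\sum_l(\Delta_lv)^2$. Choose $Q\ge\max(2,4C_0J^2)$. Then
\eqref{eq:box} and the first inequality in \eqref{eq:res} give
$v'L(\nu)v\ge\frac18\sum_l\tau_l(\Delta_lv)^2$. The map
$v\mapsto(\Delta_lv)_l$ has determinant $\pm1$. A matrix with positive definite
symmetric part has determinant at least that of its symmetric part, because
$\det(I+S)\ge1$ for skew-symmetric $S$. Hence
\begin{equation}\label{eq:detL}
\det L(\nu)\ge8^{-K}\prod_l\tau_l .
\end{equation}

\emph{Step 3: parametrizing the translations that lead into $\mathcal X$.}
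Choose $C_1$ so that $C_0(1+\|X(h)\|)\le C_1R$ on the cube. Treat the residuals
as additional variables, and set
\[
w=\Big(\big(\nu_b/\tau_{l(b)}\big)_b,\ \frac{r^0}{C_0\eps'},\
\frac{r^1}{C_1R\eps'}\Big).
\]
The $Kd$ equations $r_k(\nu,X(h))-r_k=0$ take the form $M(h)w=0$. Split $M(h)$
into its $K$ intercept rows $M_0$, which do not depend on $h$, and its other
$KD$ rows $M_1(h)$. Let $\mathcal P$ be the polytope defined by
$\|w\|_\infty\le1$, \eqref{eq:box}, and $M_0w=0$. By \eqref{eq:detL}, for each
$w\in\mathcal P$ the equation $M_1(h)w=0$ has a unique solution
$h=\Phi(w)\in\R^{KD}$. The map $\Phi$ is smooth near $\mathcal P$, with
derivative $-(L(\nu)\otimes I_D)^{-1}M_1(h)$.

If $X(h)\in\mathcal X$, then $\mathcal P\cap\ker M_1(h)$ is nonempty. An
extreme point of this set lies in a face of $\mathcal P$ of dimension at most
$KD$, since $\ker M_1(h)$ has codimension at most $KD$. The images of these
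faces under $\Phi$ therefore cover $\{h\in[0,1]^{KD}:X(h)\in\mathcal X\}$.
Faces of dimension below $KD$ have null images. The faces of dimension $KD$ are
bounded in number and in volume.

\emph{Step 4: the Jacobian.}
Take a face of dimension $KD$, and let the columns of $U$ be an orthonormal
basis of its direction space. Let $w$ be a point of the face with
$h=\Phi(w)\in[0,1]^{KD}$. The Jacobian of $\Phi$ on the face at $w$ is
\begin{equation}\label{eq:jac}
|\det(M_1(h)U)|\,\big/\,(\det L(\nu))^{D}.
\end{equation}
Append to $U$ the $K$ coordinate vectors of the tree edges. Since $M_0U=0$, the
product of $M(h)$ with the resulting matrix is block triangular. Its
determinant is $\pm\det(M_1(h)U)\prod_l\tau_l$. By the Cauchy--Binet formula,
this is at most $C$ times the largest absolute $Kd\times Kd$ minor of $M(h)$.

We have $M(h)w=0$, $\|w\|_\infty\le1$, and $w_{b_1}\ge1/2$. Column $b_1$ is
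therefore a combination of the other columns with coefficients bounded by two.
It suffices to bound the minors that omit this column. Give the residual
columns level $K+1$, and put $\tau_{K+1}=\eps'$. A column of level $l$ has norm
at most $CR\tau_l$. By \eqref{eq:count}, a minor omitting $b_1$ has at most
$dl-1$ columns of level at most $l$, for each $l\le K$. If its columns are
ordered by level, the $n$th one thus has level at least $\lfloor n/d\rfloor+1$.
Hadamard's inequality bounds the minor by
\[
CR^p\,\tau_1^{d-1}\tau_2^d\cdots\tau_K^d\,\eps'=CR^p\eps'\prod_{l=1}^K\tau_l^d .
\]
Hence $|\det(M_1(h)U)|\le CR^p\eps'\prod_{l\le K}\tau_l^D$. By \eqref{eq:detL},
all factors $\tau_l$ cancel in \eqref{eq:jac}. The area formula now gives
\[
\operatorname{vol}\{h\in[0,1]^{KD}:X(h)\in\mathcal X\}\le C(1+\|X\|)^p\eps' .
\]

Finally, translation invariance of Lebesgue measure and Fubini's theorem give
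\[
\int_{\mathcal X}e^{-\|X\|/C}dX
=\int\!\!\int_{[0,1]^{KD}}1\{X(h)\in\mathcal X\}\,e^{-\|X(h)\|/C}\,dh\,dX
=O(\eps').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cond}]
A linearly independent set of comparisons involves at most $p$ observations.
Lemma~\ref{lem:key} and a union bound give
\begin{equation}\label{eq:union}
P(\kappa_N\le\eps)\le CN^p\omega(\eps).
\end{equation}
If $\gamma_N>0$, Lemma~\ref{lem:hoff} with $m_b=1$ gives
$\gamma_N\ge\kappa_N$. It remains to bound $P(0<\gamma_N\le\eps)$ from below.

\emph{The configuration.}
Let $e_l(\tilde x)$ be the first coordinate of $\tilde x$ for odd $l$, and the
second for even $l$. For each stage $l=2,\dots,J$, choose a simplex with $D$
vertices that spans the hyperplane $\{e_l=l\}$. Require $e_{l-1}<l$ at every
vertex, $e_{l-1}>l-1$ at the centroid, and $e_{l-1}<l-1$ at one vertex $V_l$.
Assign the vertices to category $l$ and the centroid to category $l-1$. This
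uses $p$ observations. Put all others in category $J$, in a fixed ball inside
$\{e_J>J+1\}$.

Let the $p$ points vary in small neighborhoods. Let $H_l$ be the hyperplane
through the perturbed vertices of stage $l$, oriented by $e_l$. Require the
perturbed centroid to lie below $H_l$, at distance $\eps_l>0$. Restricted to
this event, the joint density of $(\eps_2,\dots,\eps_J)$ is bounded below on a
cube $(0,c)^{J-1}$.

The signed distance to $H_l$, plus $\eps_l/2$, is positive on category $l$ and
negative on all earlier categories. Give category $1$ score zero, and give the
later categories rapidly increasing multiples of these functions. Every
observation then has a strictly highest score in its own category. Thus
$\gamma_N>0$.

\emph{The gaps multiply.}
Suppose that $a_b'\theta\ge1$ for all $b$. Let $\phi_l$ be the affine function
$(\theta_l-\theta_{l-1})'x$, and let $s_l$ be its derivative normal to $H_l$.
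The function $\phi_l$ is at least one at the vertices of stage $l$, and
negative at the perturbed centroid. The projection of that point onto $H_l$ is
a convex combination of the vertices, with weights bounded away from zero.
Therefore
\begin{equation}\label{eq:vertex}
1\le\phi_l(V)\le C\eps_ls_l\quad\text{at every vertex $V$ of stage $l$.}
\end{equation}
In particular, $s_2\ge c/\eps_2$. On bounded sets, \eqref{eq:vertex} shows that
$\phi_l/s_l$ equals the signed distance to $H_l$ up to $O(\eps_l)$. The point
$V_{l+1}$ lies a fixed distance below $H_l$, so $\phi_l(V_{l+1})\le-cs_l$. At
this point category $l+1$ also beats category $l-1$, which gives
$\phi_{l+1}(V_{l+1})\ge-\phi_l(V_{l+1})\ge cs_l$. Applying \eqref{eq:vertex} at
stage $l+1$ yields $s_{l+1}\ge cs_l/\eps_{l+1}$.

It follows that $\|\theta\|\ge c/\prod_l\eps_l$, and hence that
$\gamma_N\le C\prod_l\eps_l$. The part of $(0,c)^{J-1}$ on which this product
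is at most $\eps/C$ has volume of order $\eps\log^{J-2}(1/\eps)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:fixed}, \ref{thm:large} and \ref{thm:floor}}

Since $1/\eps_\lambda(t)\le Ct$, the substitution $t=\lambda^{-1/q}s$ gives
\begin{equation}\label{eq:int}
\int_0^{C\lambda^{-1/q}}t\,\omega(\eps_\lambda(t))\,dt
\le C\lambda^{-1/q}\log^{J-2}(1/\lambda),\qquad0<\lambda\le1/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Lemma~\ref{lem:det}(b) and \eqref{eq:union} give
$P(\|\est\|>t)\le C\omega(\eps_\lambda(t))$ for $t\ge t_0$. Together with
Lemma~\ref{lem:det}(a) and \eqref{eq:int}, this proves all the upper bounds.

By the two-sided bound in Proposition~\ref{prop:cond}, there is $c_0>0$ such
that
\[
P(c_0\delta<\gamma_N\le\delta)\ge c\delta\log^{J-2}(1/\delta)
\]
for all small $\delta$. Suppose that this event occurs and that
$\|\est\|\le1/\delta$. Some comparison $(i,j)$ has
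$a_{ij}'\est\le\gamma_N\|\est\|\le1$. For this observation,
$\sum_{k\ne Y_i}\pi_{ik}(\est)\ge1/(1+e)$. Apply Lemma~\ref{lem:det}(c) to a
unit vector attaining $\gamma_N$. We obtain
$c\delta/N\le C\lambda\delta^{1-q}$. This is false for
$\delta=(C_2N\lambda)^{1/q}$ if $C_2$ is large. With this choice of $\delta$,
we have $\|\est\|>1/\delta$ throughout the event. Both lower bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Constants may depend on $\epsilon$.

\emph{Step 1: typical samples.}
Put $S_N=\nabla\ell_N(\theta^0)$. For a small $\mu>0$, let $\mathcal G$ be the
event that $\|S_N\|\le\mu/4$ and $\nabla^2\ell_N\succeq\mu I$ on the unit ball
around $\theta^0$. On this ball the Hessian is at least
$cI_{J-1}\otimes N^{-1}\sum_ix_ix_i'1\{\|x_i\|\le2\}$, whose mean is positive
definite. The summands of $S_N$ are centered and subexponential. The
inequalities of Hoeffding and Bernstein give $P(\mathcal G^c)\le Ce^{-cN}$.

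On $\mathcal G$, the objective on the boundary of the ball exceeds its value at
$\theta^0$ by at least $\mu/4-C\lambda$. For large $N$ and all
$\lambda\le\bar\lambda_N$, the estimate therefore lies in the ball. The
first-order condition gives $\|\est-\theta^0\|\le C(\|S_N\|+\bar\lambda_N)$.
Combined with the uniform law of large numbers for the Hessian, it also gives
\[
\sup_{0<\lambda\le\bar\lambda_N}
\sqrt N\,\|\est-\theta^0+\mathcal I^{-1}S_N\|\,1_{\mathcal G}\to0
\]
in probability. The fourth moments of $\sqrt NS_N$ are bounded, so the
convergence holds in $L^2$. Thus, uniformly over all selectors with values in
$(0,\bar\lambda_N]$,
\begin{equation}\label{eq:good}
N\,E[\|\tuned-\theta^0\|^2;\mathcal G]\to\tr(\mathcal I^{-1}).
\end{equation}

\emph{Step 2: upper bound on $\mathcal G^c$.}
Each unit vector $u$ has a radius $r>0$ such that
\[
P\{a_{1j}'u\ge-r(1+\|a_{1j}\|)\text{ for all }j\ne Y_1\}\le\pi_*+\epsilon/2 .
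\]
Cover the unit sphere by finitely many of the corresponding balls. For large
$N$, the probability that some unit vector $v$ has $a_b'v\ge-C/N$ for all
comparisons of $N-p$ specified observations is then at most
$C(\pi_*+\epsilon/2)^N$.

Suppose that $\|\est\|>t\ge N^2$. By Lemma~\ref{lem:det}(b), some $p$
observations have $\kappa_p\le\eps_\lambda(t)$. By Lemma~\ref{lem:det}(a), the
other $N-p$ observations have the property just described, with
$v=\est/\|\est\|$. For a given set of $p$ observations, these two events are
independent. Lemma~\ref{lem:key} gives
\[
P(\|\est\|>t)\le CN^p(\pi_*+\epsilon/2)^N\omega(\eps_\lambda(t)).
\]
Integrating and using \eqref{eq:int}, we obtain
\begin{equation}\label{eq:bad}
E[1+\|\est\|^2;\mathcal G^c]\le CN^4e^{-cN}
+CN^p(\pi_*+\epsilon/2)^N\lambda^{-1/q}\log^{J-2}(1/\lambda).
\end{equation}
Together with \eqref{eq:good}, this proves the upper bound.

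\emph{Step 3: lower bound on $\mathcal G^c$.}
For $\lambda>N^{-2}$, the lower bound follows from \eqref{eq:good}, because its
second term is $o(1/N)$. Let $\lambda\le N^{-2}$.

Take a maximizer in the definition of $\pi_*$, and group together the
categories that have equal coefficient vectors. There are at least two groups.
Distinct groups tie with probability zero, so the probability defining $\pi_*$
is continuous under small perturbations that preserve the groups. Choose such a
perturbation $u^0$ with probability above $\pi_*-\epsilon/4$, with distinct
slopes for distinct groups, and with no three group vectors collinear. The
maximum of the group scores is not affine. Hence two groups $G$ and $G'$ have
the highest score on adjacent full-dimensional regions. On a relatively open
part of their common boundary, all other groups score strictly less.

Let $\mathcal A$ be the set of $(y,x)$ for which $\|x\|\le R_0$ and the group
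of $y$ beats every other group by at least $1/R_0$ under $u^0$. Take $R_0$ so
large that $P(\mathcal A)\ge\pi_*-\epsilon/2$ and $\mathcal A$ includes a ball
in each of the two regions. Fix $j\in G$ and $k\in G'$. In the open part of the
boundary, put $D$ observations of category $j$ at the vertices of a simplex,
and one observation of category $k$ at its centroid.

Let these $d$ points vary in small neighborhoods. Require the last point to lie
on the $G'$ side of the hyperplane through the others, at a distance $2\eta$
with $\eta\in[\delta/2,\delta]$. For small $\delta$, this has probability at
least $c\delta$. Require the other $N-d$ observations to lie in $\mathcal A$.
Change the vector of group $G$ slightly so that the boundary between $G$ and
$G'$ is parallel to the simplex and bisects the gap. Call the resulting
parameter $u$. If the neighborhoods are small, then $\|u\|\le C$ and
$a_b'u\ge0$ for all $b$. Moreover, $a_b'u\ge c\delta$ whenever $b$ compares one
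of the $d$ points with a category outside its group.

For distinct categories $m,m'$ that are both in $G$ or both in $G'$, the
function
\[
v\mapsto E\big[1\{Y_1=m\}(-v'x_1)_++1\{Y_1=m'\}(v'x_1)_+\mid\mathcal A\big]
\]
is bounded away from zero on the unit sphere. The loss of an observation is at
least the integrand evaluated at $v=\theta_m-\theta_{m'}$. By the uniform law
of large numbers, with conditional probability at least $1/2$ we have
$\ell_N(\theta)\ge c\|\theta_m-\theta_{m'}\|$ for all $\theta$ and all such
pairs. Impose this as well. The resulting event has probability at least
$c\delta(\pi_*-\epsilon/2)^N$. On it, Lemma~\ref{lem:det}(a) bounds the
estimated coefficient differences within $G$ and within $G'$ by a constant.

Suppose that $\|\est\|\le1/\delta$ on this event. The last of the $d$ points is
within $2\delta$ of the convex hull of the others. So at one of these points,
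say $i$, the comparison between $j$ and $k$ has
$a_b'\est\le C\delta\|\est\|\le C$. The fitted probability outside the group of
$Y_i$ is then at least $c\pi_{iY_i}(\est)$. The fitted probability inside the
group is at most $C\pi_{iY_i}(\est)$. The former is thus bounded away from
zero, and Lemma~\ref{lem:det}(c) gives $c\delta/N\le C\lambda\delta^{1-q}$.

As before, this is false for $\delta=(C_2N\lambda)^{1/q}$ with $C_2$ large.
This $\delta$ tends to zero uniformly over $\lambda\le N^{-2}$. The event is
therefore contained in $\{\|\est\|>1/\delta\}\subset\mathcal G^c$, and
\[
E[\|\est-\theta^0\|^2;\mathcal G^c]\ge c(N\lambda)^{-1/q}(\pi_*-\epsilon/2)^N .
\]
Together with \eqref{eq:good}, this proves the lower bound. The statements
about $\rho_*$ follow by taking $\epsilon$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Adding the optimality inequalities at two penalties shows that $\pen(\est)$ is
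nonincreasing in $\lambda$. Put $\lambda_0=e^{-\rho N}$. If
$\hat\lambda\ge\lambda_0$, then
$\|\tuned-\theta^0\|^2\le C(1+\|\hat\theta_{\lambda_0}\|^2)$. For
$\rho<\rho_*$, \eqref{eq:bad} with small $\epsilon$ shows that the contribution
of $\mathcal G^c$ is exponentially small. On $\mathcal G$, the error is at most
one and \eqref{eq:good} applies. By Theorem~\ref{thm:large}, $N$ times the
oracle risk also tends to $\tr(\mathcal I^{-1})$.

If instead $\hat\lambda\le\lambda_0$, monotonicity gives
$R_N(\lambda_0)\le C(1+E\|\tuned-\theta^0\|^2)$. The left side diverges when
$\rho>\rho_*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sure}}

Write $x_i=(g_i,w_i')'$, where $g_i$ is one continuous regressor and
$w_i\in\R^{d-1}$ contains the constant. Let $\sigma(z)=1/(1+e^{-z})$.

\emph{Step 1: a binary design with Wald statistic above one.}
We seek $z\in\R^{d+1}$ and signs $y_i$ such that, with $\psi_i=\sigma(-z_i)$
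and $\chi_i=z_i\sigma'(z_i)$,
\begin{equation}\label{eq:design}
\psi'z=0,\qquad\psi'y=0,\qquad\chi'y=0,\qquad\chi'z>1 .
\end{equation}
Let $b\in(0,1)$ solve $b\sigma(b)=4\sigma(-2)$. For six points, use the values
$(2,2,-b)$ once with each sign. The three equalities hold, and
$\chi'z\ge16\sigma'(2)>1.6$. The derivative of their left sides with respect to
$z_i$ is
\[
\big(\psi_i-z_i\sigma'(z_i),\ -y_i\sigma'(z_i),\
y_i\sigma'(z_i)\{1-z_i\tanh(z_i/2)\}\big).
\]
The sum over the two signs at $-b$ is a nonzero multiple of the first
coordinate vector. The differences over the two signs at $2$ and at $-b$ span
the other two coordinates, because $2\tanh1\ne b\tanh(b/2)$. So the derivative
has rank three. Additional points with large positive $z_i$ change the sums
arbitrarily little. The implicit function theorem then gives \eqref{eq:design}
for every $d\ge5$.

By \eqref{eq:design}, $\psi$ and $\chi$ are linearly independent. Choose a
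matrix with rows $y_iw_i'$ whose $d-1$ columns form a basis of
$\{\psi,\chi\}^\perp$ and whose first column is $y$. Put $\xi_i=y_iz_i$. The
design $(\xi_i,w_i)$ has full rank, since $\chi'z\ne0$. The strictly convex
function
\[
F_S(s,\beta)=\sum_i\log\big(1+\exp\{-y_i(s\xi_i+w_i'\beta)\}\big)
\]
has zero gradient at $(1,0)$. Its Hessian there is block diagonal in $s$ and
$\beta$. The first entry of the inverse Hessian is $v_0=1/\chi'z<1$.

\emph{Step 2: embedding the design.}
Define a base configuration with three sets of observations.
\begin{itemize}
\item The set $S$ consists of the $d+1$ points of Step 1. They have category
$1$ if $y_i=1$, and category $J$ otherwise.
\item The set $U$ has $d$ points $(\eta_i,w_i)$ in each of the categories
$2,\dots,J$. Those of category $J$ form a full-dimensional simplex. Each other
category has a copy of this simplex, shifted by one common small amount in the
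negative $\eta$ direction so that the interiors overlap.
\item The remaining set $V$ is nonempty. Its points have category $1$,
$\eta_i=1$, and arbitrary fixed $w_i$.
\end{itemize}
For an integer $n$, a number $0<\eps\le n^{-2}$, and $\varphi\in\R^{d-1}$, set
\[
g_i=w_i'\varphi+
\begin{cases}
\eps\xi_i,&i\in S,\\ \eta_i-n,&i\in U,\\ \eta_i,&i\in V.
\end{cases}
\]
The base value of $\varphi$ is zero. Consider any sequence along which
$n\to\infty$, $\eps\le n^{-2}$, and $(w,\xi,\eta,\varphi)$ tends to its base
value. We claim that $\mathcal E$ eventually holds and that
\begin{equation}\label{eq:claim}
\liminf\eps\|\tuned\|>0 .
\end{equation}

Reparametrize by $\theta=T\vartheta$, so that the score of category $1$ is
$s(g-w'\varphi)/\eps+w'\beta$ and the score of category $j=2,\dots,J-1$ is
$s_j(g-w'\varphi+n)+w'\beta_j$. Let $e$ be the coordinate vector of $s$. Then
$\eps T\to ee'$. Let
$\mathcal O=\{s>0,\ s_j<0\text{ for }2\le j\le J-1\}$. Locally uniformly on
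$\mathcal O$, together with two derivatives,
\[
N\ell_N(T\vartheta)\to F(\vartheta)=F_S(s,\beta)+F_U\big((s_j,\beta_j)_j\big).
\]
Here $F_U$ is the negative log-likelihood of the base set $U$ in the model with
categories $2,\dots,J$; it is absent if $J=2$. Indeed, each omitted choice
probability is exponentially small in $n$, $1/\eps$ or $n/\eps$, and
differentiation adds only polynomial factors in the same quantity.

The simplices overlap, so $F_U$ has a unique finite minimizer. Let
$\vartheta_0$ minimize $F$, and put $H_0=\nabla^2F(\vartheta_0)$. We need the
following fact.

\smallskip
$(*)$ \emph{For $B_0=ee'$ or $B_0=H_0$, and every $m\in[0,\infty)$, the
minimizer of $F(\vartheta)+\frac m2\vartheta'B_0\vartheta$ lies in
$\mathcal O$.}
\smallskip

The problem splits into the blocks $S$ and $U$. In the first block, the penalty
is the sum of a term in $\beta$ and a multiple of $s^2$. Add the former to
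$F_S$ and minimize over $\beta$. The result is strictly convex in $s$, with its
minimum at $s=1$. Adding a nonnegative multiple of $s^2$ leaves the minimizer
positive. In the second block, symmetry makes all $(s_j,\beta_j)$ equal. Each
block of $\nabla F_U(0)$ is a positive multiple of the coordinate vector of
$s_j$. The minimizer therefore has $F_U<F_U(0)$, and convexity forces $s_j<0$.
This proves $(*)$.

By convexity and $(*)$ with $m=0$, the MLE eventually exists. Moreover,
$\hat\vartheta=T^{-1}\hat\theta\to\vartheta_0$ and
$H=NT'\hat{\mathcal I}T\to H_0$.

\emph{Step 3: the selected penalty is too weak.}
Write $2N\lambda T'\Omega T=mB$. For weightings (i) and (ii), normalize $B$ by
$e'Be=1$. The diagonal entry of $T'\Omega T$ for $s$ is at least $c\eps^{-2}$,
and the other diagonal entries are $O(n^2)$. Hence $B\to B_0=ee'$. For
weighting (iii), take $B=H$ and $m=2\lambda$, so that $B\to B_0=H_0$. With
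$\zeta_m=(H+mB)^{-1}H\hat\vartheta$, we have
\[
\Gamma(m):=\eps^2\{\hat R(\lambda)+\tr(\hat V)\}
=\|\eps T(\hat\vartheta-\zeta_m)\|^2+2\tr\{\eps T(H+mB)^{-1}\eps T'\}.
\]
For fixed $m$, this converges to $(1-\alpha)^2+2\alpha v_0$. Here
$\alpha=1/(1+mv_0)$ for weightings (i) and (ii), and $\alpha=1/(1+m)$ for
weighting (iii). Let $m_*$ be the finite value for which $\alpha=1-v_0$. Then
$\Gamma(m_*)\to2v_0-v_0^2<1$.

Now let $m\to\infty$ along the sequence. The vector $\zeta_m$ minimizes
$(\zeta-\hat\vartheta)'H(\zeta-\hat\vartheta)+m\zeta'B\zeta$. Comparison with
$\zeta=0$ shows that $\zeta_m$ is bounded and that $\zeta_m'B\zeta_m\to0$. Thus
$e'\zeta_m\to0$ and $\liminf\Gamma(m)\ge1$.

If the selected value $\hat m$ diverged along a subsequence, then $m_*$ would
eventually be in the search interval and would give a smaller criterion. So
$\hat m$ is bounded. Under weighting (iii), this is also true of any bounded
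selector. Along every subsequence on which $\hat m$ converges, convexity and
$(*)$ show that $T^{-1}\tuned$ converges to a point with $s>0$. This proves
\eqref{eq:claim}.

\emph{Step 4: the probability.}
Since \eqref{eq:claim} holds along every such sequence, there is an $n$ with
the following property. Whenever $(w,\xi,\eta,\varphi)$ is within $1/n$ of its
base value and $\eps\le n^{-2}$, the event $\mathcal E$ holds and
$\|\tuned\|>1/(n\eps)$. Fix this $n$.

Let $W_S$ be the matrix with rows $w_i'$, $i\in S$. Restrict $\xi$ to a fixed
two-dimensional complement of the base column space of $W_S$, chosen to contain
the base value of $\xi$. This subspace remains a complement for nearby $W_S$.
Given $w$, the map $(\varphi,\xi,\eta)\mapsto g$ is then an affine bijection
with Jacobian of order $\eps^2$. The regressors stay in a compact set, on which
their density and all choice probabilities are bounded below. Hence
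\[
P\{\mathcal E,\ \|\tuned\|>1/(n\eps)\}\ge c\eps^2
\]
for all small $\eps$. This is the stated tail bound. The second moment is
infinite because $\int^\infty t\cdot t^{-2}\,dt=\infty$. \qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Albert, A. and Anderson, J. A. (1984). On the existence of maximum likelihood
estimates in logistic regression models. \emph{Biometrika} 71, 1--10.

Bach, F. (2010). Self-concordant analysis for logistic regression.
\emph{Electronic Journal of Statistics} 4, 384--414.

Blagus, R. and Goeman, J. J. (2020). Mean squared error of ridge estimators in
logistic regression. \emph{Statistica Neerlandica} 74, 159--191.

B\"urgisser, P., Cucker, F. and Lotz, M. (2010). Coverage processes on spheres
and condition numbers for linear programming. \emph{Annals of Probability} 38,
570--604.

Cand\`es, E. J. and Sur, P. (2020). The phase transition for the existence of
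the maximum likelihood estimate in high-dimensional logistic regression.
\emph{Annals of Statistics} 48, 27--42.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of
the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Chen, J. and Mazumdar, A. (2026). Minimax optimal estimator and improved error
rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

Cheung, D., Cucker, F. and Hauser, R. (2005). Tail decay and moment estimates
of a condition number for random linear conic systems. \emph{SIAM Journal on
Optimization} 15, 1237--1261.

Hauser, R. and M\"uller, T. (2009). Conditioning of random conic systems under
a general family of input distributions. \emph{Foundations of Computational
Mathematics} 9, 335--358.

Hoffman, A. J. (1952). On approximate solutions of systems of linear
inequalities. \emph{Journal of Research of the National Bureau of Standards}
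49, 263--265.

Iwasawa, M. (2025). Finite-sample risk approximation and risk-consistent tuning
for generalized ridge estimation in nonlinear models: Controlling extreme
realizations. arXiv:2504.19018.

Karaku\c{s}, O. and Ey\"upo\u{g}lu, C. (2026). Posterior tail indices and the
existence of posterior moments in binary regression under separation.
arXiv:2612.22195.

Kinal, T. W. (1980). The existence of moments of $k$-class estimators.
\emph{Econometrica} 48, 241--249.

le Cessie, S. and van Houwelingen, J. C. (1992). Ridge estimators in logistic
regression. \emph{Applied Statistics} 41, 191--201.

Pe\~na, J., Vera, J. C. and Zuluaga, L. F. (2021). New characterizations of
Hoffman constants for systems of linear constraints. \emph{Mathematical
Programming} 187, 79--109.

Rilstone, P., Srivastava, V. K. and Ullah, A. (1996). The second-order bias and
mean squared error of nonlinear estimators. \emph{Journal of Econometrics} 75,
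369--395.

Rosset, S., Zhu, J. and Hastie, T. (2004). Margin maximizing loss functions.
\emph{Advances in Neural Information Processing Systems} 16.

Sablica, L., Hornik, K. and Rusch, T. (2026). The geometry of existence and
uniqueness of maximum likelihood estimation in categorical response models.
arXiv:2610.08100.

\v{S}inkovec, H., Heinze, G., Blagus, R. and Geroldinger, A. (2021). To tune or
not to tune, a case study of ridge logistic regression in small or sparse
datasets. arXiv:2101.11230.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal
distribution. \emph{Annals of Statistics} 9, 1135--1151.

\endgroup
\end{document}
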